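\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Lg}{\mathrm{Lg}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{The Optimal Dimension-Free Complexity Exponent for Hessian-Lipschitz Nonconvex-Strongly Concave Minimax Problems over $\ell_p$ Balls of Arbitrary Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For nonconvex-strongly concave minimax problems with Lipschitz gradient and Hessian and an unconstrained dual variable, $\tilde{\mathcal O}(\varepsilon^{-7/4})$ gradients and Hessian-vector products suffice to find an $\varepsilon$-stationary point of the value function. We determine what replaces $7/4$ when the dual variable is confined to a known $\ell_p$ ball. We fix the smoothness, concavity and gap constants, and consider bounds that are uniform in the dimensions and the radius and polylogarithmic in the size of the initial dual gradient. The optimal exponent is then
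\[
e(p)=2\quad(1\leqslant p<2),\qquad e(p)=2-\frac1{2p}\quad(2\leqslant p\leqslant\infty).
\]
Thus only the Euclidean ball preserves the unconstrained rate, and a box removes the benefit of Hessian smoothness entirely. The upper bound is attained, up to logarithms, by a deterministic method that uses values and gradients. It rests on a new property of the Lagrangian value function: although its Hessian has no uniform modulus of continuity, negative curvature at a small scale must persist at some larger scale. The lower bound holds for all randomized algorithms with Hessian-vector products, in sufficiently high dimension. For $2<p<\infty$ it holds for every exponent below $e(p)$, and otherwise for $e(p)$ itself.
\end{abstract}

\section{Introduction}

We consider the minimax problem
\begin{equation}\label{P}
\min_{x\in\R^n}\max_{y\in\Y}f(x,y),\qquad \Y=\{y\in\R^m:\|y\|_p\leqslant R\},\tag{P}
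\end{equation}
where $p\in[1,\infty]$, $R>0$, and $f$ is strongly concave in $y$ and may be nonconvex in $x$. Its value function is
\begin{equation}
\F(x):=\max_{y\in\Y}f(x,y),
\end{equation}
and $x$ is called $\varepsilon$-stationary if $\|\nabla\F(x)\|\leqslant\varepsilon$. A norm ball is the usual way to limit an adversary. In adversarial training, for example, $p$ and $R$ specify the threat model \cite{madry}.

When only $\nabla f$ is Lipschitz, the constraint has no effect on the exponent of $\varepsilon$. First-order algorithms need $\tilde{\mathcal O}(\varepsilon^{-2})$ gradients for any compact convex $\Y$, with logarithmic dependence on its diameter \cite{lin}, and this order is optimal \cite{li,zhang21}.

When $\nabla^2f$ is also Lipschitz and $\Y=\R^m$, faster methods exist. Cubic regularization \cite{luo}, trust-region methods \cite{wangxu} and the homogeneous second-order descent ascent algorithm of Chen, Xu and Zhang \cite{hsda} take $\tilde{\mathcal O}(\varepsilon^{-3/2})$ iterations. The inexact methods in \cite{wangxu,hsda} use $\tilde{\mathcal O}(\varepsilon^{-7/4})$ Hessian-vector products, and the same order is attained with gradients in \cite{wzz}. Zhou \cite{zhou} proved that $7/4$ is optimal for deterministic first-order minimization; see \cite{hzhang} for randomized lower bounds under higher-order smoothness. With full Hessians, the optimal dependence on the condition number was found in \cite{fzhang,ecrn}, again for $\Y=\R^m$. Full-Hessian methods for the merely concave case are studied in \cite{ncc}.

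The $\varepsilon^{-7/4}$ bounds above rely on the Lipschitz continuity of $\nabla^2\F$. A constraint on $y$ destroys this property, even for quadratic $f$. It is not evident that the rate must suffer, since the nonsmoothness comes from a set that the algorithm knows and can optimize over at no oracle cost. This paper determines how much of the acceleration survives.

\subsection{Contributions}

We work under the following assumption, with $\mu,\ell,\rho,\Delta$ regarded as constants.

\begin{ass}\label{ass}
The function $f:\R^n\times\R^m\to\R$ satisfies:
\begin{itemize}
\item[(1)] $f(x,\cdot)$ is $\mu$-strongly concave on $\R^m$ for every $x$;
\item[(2)] $\nabla f$ is $\ell$-Lipschitz and $\nabla^2f$ is $\rho$-Lipschitz on $\R^n\times\R^m$;
\item[(3)] $\F(0)-\inf\F\leqslant\Delta$ and $\|\nabla_yf(0,0)\|\leqslant B$.
\end{itemize}
\end{ass}

A \emph{query} consists of any $z,v\in\R^{n+m}$ and returns $f(z)$, $\nabla f(z)$ and $\nabla^2f(z)v$. The set $\Y$ and the constants are known, and all other computation is free. Define
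\[
\begin{array}{c|cccc}
 & 1\leqslant p<2 & p=2 & 2<p<\infty & p=\infty\\ \hline
e(p) & 2 & 7/4 & 2-1/(2p) & 2
\end{array}
\]
We prove two results.
\begin{itemize}
\item A deterministic algorithm finds an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-e(p)}\log^6((2+B)/\varepsilon))$ values and gradients (Theorem~\ref{thm:up}). The bound does not depend on $n$, $m$ or $R$. The new range is $2\leqslant p<\infty$.
\item Every randomized algorithm needs $\Omega(\varepsilon^{-e})$ queries, for each $e<e(p)$ (Theorem~\ref{thm:low}). For $p\in[1,2]\cup\{\infty\}$ this holds with $e=e(p)$. The hard instances have $B=\varepsilon^{-\mathcal O(1)}$. Their radius and dimensions depend on $\varepsilon$, and the dimensions are very large.
\end{itemize}
To our knowledge, no upper exponent below $2$ and no lower exponent above $7/4$ was known for \eqref{P} under Assumption~\ref{ass}. Since $\F$ need not be twice differentiable, we use first-order stationarity. The lower bounds apply equally to any stronger criterion.

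For $2\leqslant p<\infty$, the value $e(p)$ coincides with the exponent $(4+3\nu)/(2+2\nu)$ known for minimizing functions with $\nu$-H\"older Hessian \cite{marumo}, at $\nu=1/(p-1)$. The value function has no such regularity. What replaces it is the averaging inequality of Lemma~\ref{lem:avg}.

\medskip\noindent{\bfseries Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi_K$ for the Euclidean projection onto $K$, $t_+=\max\{t,0\}$, $\kappa=\ell/\mu$ and $L=(1+\kappa)\ell$. For $2\leqslant p<\infty$ we put $q=p/(p-1)$ and $\beta=q-1=1/(p-1)$. Hidden constants may depend on $p,\mu,\ell,\rho,\Delta$, and $\varepsilon$ is sufficiently small in terms of these. Other symbols are local to each section.

\section{A Multiscale Lagrangian Descent Ascent Algorithm}\label{sec:up}

Let $2\leqslant p<\infty$. For $\lambda\geqslant0$, $a>0$ and the current iterate $x_t$, define
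\[
\Phi_\lambda(x):=\max_{y\in\R^m}\big\{f(x,y)+\lambda(1-\|y/R\|_p^p)\big\},\qquad
\Psi_{\lambda,a}(x):=\Phi_\lambda(x)+a\|x-x_t\|^2 .
\]
Since $\F=\min_{\lambda\geqslant0}\Phi_\lambda$, the algorithm decreases $\Phi_\lambda(x)$ jointly in $(\lambda,x)$. It follows the ``convex until proven guilty'' principle of \cite{guilty} and has three components.
\begin{itemize}
\item \textbf{Descent with a certificate.} The routine $\textsc{Descent}(\Psi,z_0)$ of Lemma~\ref{lem:desc} returns a point $\hat x$ and a finite set $S$. If some $w$ turns out to be better than $\hat x$, then $S$ supplies a segment $[v,w]$ on which $\Phi_\lambda$ has negative curvature.
\item \textbf{Multiscale line search.} A step of one prescribed length along this segment may fail. We therefore search the line at all scales up to $2$.
\item \textbf{Search over the multiplier.} Changes of $\lambda$, including the switch between an active and an inactive constraint, are handled by a one-dimensional discrete search.
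\end{itemize}
The parameters are
\begin{gather*}
L_2=\rho(1+2\kappa)^3,\qquad \alpha=\Big(\frac{4\ell}\beta+2L_2\Big)\varepsilon^{1/p}\log\frac1\varepsilon,\qquad r=\frac{\varepsilon}{4\alpha},\qquad \eta=\frac{\varepsilon^2}{128L},\qquad J=\Big\lceil\log_2\frac\ell\alpha\Big\rceil,\\
D=4+\sqrt{\frac{\Delta+1}\alpha},\qquad t_{\max}=1+\frac{8(\Delta+1)}{\alpha r^2},\qquad N=\Big\lceil\frac{(B+\ell t_{\max}D)^2}{2\mu\eta}\Big\rceil,\qquad \delta=\frac{\varepsilon^3}N .
\end{gather*}
The multiplier grid is $\Lambda=\{\eta,2\eta,\dots,N\eta\}$. With $\vartheta=\sqrt{\alpha/(16L)}$, the line grid $\mathcal T$ consists of the numbers $\pm r((1+\vartheta)^j-1)$ for $j=0,1,\dots$, up to the first $j$ for which their modulus exceeds $2$.

A \emph{discrete local search} on an ordered grid returns a point whose value is at most that of a given starting point and at most those of its neighbors. It takes a number of evaluations logarithmic in the size of the grid. Indeed, give the value $+\infty$ to points just outside the grid, keep three points of which the middle one has the least value, and evaluate the midpoint of the longer gap. Every two steps shrink the bracket by a constant factor.

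\begin{algorithm}[!ht]
\caption{Multiscale Lagrangian Descent Ascent (MLDA)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 1}: Set $t=1$ and $x_1=0$. Find $\lambda_1\in\Lambda$ by discrete local search on $\lambda\mapsto\Phi_\lambda(0)$.
\STATE \textbf{Step 2}: Set $F_t=\Phi_{\lambda_t}(x_t)$. Starting from $\lambda_t$, find $\bar\lambda\in\Lambda$ by discrete local search on the score $\mathrm{sc}(\lambda)$, computed as follows.
\STATE \quad\textbf{(2a)}: Set $a=2^J\alpha$ and $\hat x=x_t$.
\STATE \quad\textbf{(2b)}: Set $(S,\hat x)=\textsc{Descent}(\Psi_{\lambda,a},\hat x)$. If $a>\alpha$ and $\Psi_{\lambda,a}(\hat x)\leqslant F_t+2ar^2$, halve $a$ and repeat (2b).
\STATE \quad\textbf{(2c)}: Store $(a_\lambda,S_\lambda,\hat x_\lambda)=(a,S,\hat x)$ and $\mathrm{sc}(\lambda)=\Psi_{\lambda,a}(\hat x)-(a-\alpha)r^2$.
\STATE \textbf{Step 3}: Set $\bar x=\hat x_{\bar\lambda}$ and declare $(\bar\lambda,\bar x)$ a candidate. For $\lambda\in\{\bar\lambda-\eta,\bar\lambda,\bar\lambda+\eta\}\cap\Lambda$:
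\STATE \quad\textbf{(3a)}: Set $w=\bar x$ if $\lambda\ne\bar\lambda$, and $w=\bar x-\nabla\Psi_{\bar\lambda,\alpha}(\bar x)/(L+4\ell)$ otherwise. Select $v\in S_\lambda$ for $w$ as in Lemma~\ref{lem:desc}.
\STATE \quad\textbf{(3b)}: Declare $(\lambda,v)$ and $(\lambda,w)$ candidates. If $v\neq w$, add $\big(\lambda,v+\tau\frac{w-v}{\|w-v\|}\big)$ for all $\tau\in\mathcal T$.
\STATE \textbf{Step 4}: If a candidate $(\lambda,x)$ has $\|x-x_t\|\leqslant D$ and $\Phi_\lambda(x)\leqslant F_t-\alpha r^2/4$, set $(\lambda_{t+1},x_{t+1})=(\lambda,x)$, increase $t$ and go to Step 2. Otherwise return $\bar x$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}

Put $\Lg=\log((2+B)/\varepsilon)$, and call a quantity \emph{moderate} if it is bounded by a fixed power of $(2+B)/\varepsilon$. An \emph{evaluation} computes $\Phi_\lambda(x)$ and $\nabla\Phi_\lambda(x)$ up to an error $\delta'\leqslant\delta/4$, where $1/\delta'$ is moderate and is fixed in Lemma~\ref{lem:desc}. All tests in Algorithm~\ref{alg} use the computed data.

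\begin{lem}\label{lem:basic}
Under Assumption~\ref{ass} the following hold.
\begin{itemize}
\item[(1)] $\nabla\F$ and $\nabla\Phi_\lambda$ are $L$-Lipschitz, and $\Phi_\lambda+\frac\ell2\|\cdot\|^2$ is convex.
\item[(2)] $\Phi_\lambda(x)$ is convex in $\lambda$, and $\Phi_{\lambda'}\leqslant\Phi_\lambda+\lambda'-\lambda$ for $\lambda'\geqslant\lambda$. Its minimum over $\lambda\geqslant0$ is $\F(x)$, attained at some $\lambda\leqslant\|\nabla_yf(x,0)\|^2/(2\mu)$.
\item[(3)] An evaluation at a point of moderate norm takes $\mathcal O(\Lg)$ queries.
\item[(4)] Let $\|x\|\leqslant t_{\max}D$ and $\lambda\in\Lambda$. If $\Phi_{\lambda'}(x)\geqslant\Phi_\lambda(x)-2\delta$ for the neighbors $\lambda'$ of $\lambda$ in $\Lambda$, then $\Phi_\lambda(x)\leqslant\F(x)+2\eta$ and $\|\nabla\Phi_\lambda(x)-\nabla\F(x)\|\leqslant\varepsilon/4$.
\end{itemize}
\end{lem}

\begin{proof}
By strong concavity the maximizers are $\kappa$-Lipschitz in $x$, so Danskin's theorem gives the smoothness in (1). The convexity follows from that of each $f(\cdot,y)+\frac\ell2\|\cdot\|^2$.

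For (2), $\Phi_\lambda(x)$ is a maximum of affine functions of $\lambda$ with slopes at most $1$, and Slater's condition gives strong duality. The bound on the minimizer follows from $\Phi_\lambda(x)\geqslant f(x,0)+\lambda$ and $\F(x)\leqslant f(x,0)+\|\nabla_yf(x,0)\|^2/(2\mu)$.

For (3), run accelerated proximal gradient ascent \cite{nesterov} from $y=0$. Its proximal steps are scalar equations that do not involve $f$. Its linear rate depends only on $\kappa$, and its initial gap is at most $\|\nabla_yf(x,0)\|^2/(2\mu)$.

For (4), convexity gives $\Phi_\lambda(x)\leqslant\min_{\lambda'\in\Lambda}\Phi_{\lambda'}(x)+2N\delta$. Rounding the optimal multiplier up to $\Lambda$ shows that this is at most $\F(x)+\eta+2\varepsilon^3\leqslant\F(x)+2\eta$. The function $\Phi_\lambda-\F$ is nonnegative and has a $2L$-Lipschitz gradient. Its gradient at $x$ therefore has norm at most $\sqrt{8L\eta}=\varepsilon/4$.
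\end{proof}

The descent routine is the quadratic averaging method of \cite{dfr}. As in \cite{hss}, a line search makes its analysis independent of convexity between iterates.

\begin{lem}\label{lem:desc}
Let $\Psi=\Psi_{\lambda,a}$ with $\alpha\leqslant a\leqslant2\ell$, and suppose that $\|x_t\|$ and $\Psi(z_0)-\inf\F$ are moderate. With $\mathcal O(\alpha^{-1/2}\Lg^2)$ evaluations one can compute a finite set $S$ and a point $\hat x$ such that $\Psi\leqslant\Psi(z_0)+\delta$ on $S\cup\{\hat x\}$. Moreover, for any $w$ of moderate norm one can select, without further queries, a point $v\in S$ with
\begin{equation}\label{cert}
Q_v(w):=\Psi(v)+\langle\nabla\Psi(v),w-v\rangle+\frac a2\|w-v\|^2\geqslant\Psi(\hat x)-\delta .
\end{equation}
\end{lem}

\begin{proof}
The gradient of $\Psi$ is $L'$-Lipschitz with $L'=L+4\ell$. Put $\theta=\sqrt{a/L'}$, and suppose first that all computations are exact. We maintain a point $z_k$ and a convex combination $m_k+\frac a2\|\cdot-c_k\|^2$ of the functions $Q_v$, $v\in S$. Initially $S=\{z_0\}$.

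Choose a local minimizer $v$ of $\Psi$ on $[z_k,c_k]$ with $\Psi(v)\leqslant\Psi(z_k)$. Then $g=\nabla\Psi(v)$ satisfies $\langle g,c_k-v\rangle\geqslant0$. Add $v$ to $S$, give $Q_v$ the weight $\theta$ in the new combination, and set $z_{k+1}=v-g/L'$. Completing the square,
\begin{align*}
m_{k+1}&=(1-\theta)m_k+\theta\Big(\Psi(v)-\frac{\|g\|^2}{2a}\Big)+\frac a2\theta(1-\theta)\Big\|c_k-v+\frac ga\Big\|^2\\
&\geqslant(1-\theta)m_k+\theta\Psi(v)-\frac{\|g\|^2}{2L'} .
\end{align*}
Since $\Psi(z_{k+1})\leqslant\Psi(v)-\|g\|^2/(2L')$, we obtain $\Psi(z_{k+1})-m_{k+1}\leqslant(1-\theta)(\Psi(z_k)-m_k)$. The initial gap is $\|\nabla\Psi(z_0)\|^2/(2a)$. After $\mathcal O(\theta^{-1}\Lg)$ steps the gap is at most $\delta/2$. Let $\hat x$ be the last $z_k$. The point $v\in S$ maximizing $Q_v(w)$ then satisfies \eqref{cert} with $\delta/2$.

It remains to account for errors. Points and gradients are moderate on $\{\Psi\leqslant\Psi(z_0)+1\}$, because $\Phi_\lambda\geqslant\inf\F$. So is $c_k$, a convex combination of the points $v-\nabla\Psi(v)/a$. Find $v$ by discrete local search from $z_k$ on a uniform grid with $N'$ steps. Either $v=c_k$, or comparison with the next grid point gives
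\[
\langle\nabla\Psi(v),c_k-v\rangle\geqslant-\frac{L'\|c_k-z_k\|^2}{2N'}-2N'\delta' .
\]
Each inequality above thus acquires an additive error of at most a moderate multiple of $1/N'+N'\delta'$. Moderate choices of $N'$, and then of $1/\delta'$, make the total error at most $\delta/2$.
\end{proof}

The next lemma is the source of the exponent. For $q<2$, the function $|s|^q$ is not bounded above by its second-order Taylor polynomial. It is, however, bounded by that polynomial on average over a suitable heavy-tailed step. The identity in the proof is the classical isometric embedding of the Euclidean plane into $L_q$.

\begin{lem}\label{lem:avg}
Let $1<q\leqslant2$ and $0<\varrho<1$. Let $X=\varrho\tan\Theta$, where $\Theta$ has density proportional to $\cos^q\theta$ on $(-\pi/2,\pi/2)$. Then $\E X=0$, $\E X^2=\varrho^2/\beta$, and
\begin{equation}\label{tails}
\E[X^2;|X|>1]\leqslant\frac2\beta\varrho^{2+\beta},\qquad \E[|X|^3;|X|\leqslant1]\leqslant\varrho^{2+\beta}\Big(1+2\log\frac1\varrho\Big).
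\end{equation}
If $H(\tau)=\|s+\tau\dot s\|_q^q$ for vectors $s,\dot s$, and $H''(\tau_0)<\infty$, then
\begin{equation}\label{avg}
\E H(\tau_0+X)\leqslant H(\tau_0)+\tfrac12H''(\tau_0)\,\E X^2 .
\end{equation}
\end{lem}

\begin{proof}
Integration by parts gives $\int\sin^2\theta\cos^{q-2}\theta\,d\theta=\beta^{-1}\int\cos^q\theta\,d\theta$, which is the variance formula. Since $\int\cos^q\theta\,d\theta>1$, the density of $\tan\Theta$ at $u$ is at most $|u|^{-3-\beta}$. This gives \eqref{tails}, using $|X|^3\leqslant|X|^{2+\beta}$ in the second bound.

For \eqref{avg} it suffices to take $\tau_0=0$ and scalars $s,\dot s$. By rotation invariance,
\[
\E|s+X\dot s|^q=\frac{\int|s\cos\theta+\varrho\dot s\sin\theta|^q\,d\theta}{\int\cos^q\theta\,d\theta}=(s^2+\varrho^2\dot s^2)^{q/2}.
\]
If $q=2$ or $\dot s=0$, this gives equality in \eqref{avg}. Otherwise $s\ne0$, and concavity of $u\mapsto u^{q/2}$ bounds the right side by $|s|^q+\frac q2|s|^{q-2}\varrho^2\dot s^2$. This is the right side of \eqref{avg}.
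\end{proof}

We now transfer this inequality to $\Phi_\lambda$ by duality.

\begin{lem}\label{lem:line}
Let $\lambda>0$, $a\geqslant\alpha$ and $0<\|w-v\|\leqslant5r$, and put $d=(w-v)/\|w-v\|$. Suppose that $\Phi_\lambda(v),\Phi_\lambda(w)\leqslant c$ and that $\Phi_\lambda+\frac a2\|\cdot\|^2$ is not convex on $[v,w]$. Then
\[
\min_{\tau\in\mathcal T}\Phi_\lambda(v+\tau d)\leqslant c-14ar^2 .
\]
\end{lem}

\begin{proof}
Let $G(\tau)=\Phi_\lambda(v+\tau d)$ and $I=[0,\|w-v\|]$. Let $a_1>a$ be the least number for which $G+\frac{a_1}2\tau^2$ is convex on $I$. Then $G\leqslant c+25a_1r^2/8$ on $I$. Put $a_2=\max\{a,a_1/2\}<a_1$. There are $\tau_1<\tau_2$ in $I$ such that $G+\frac{a_2}2\tau^2$ lies above its chord over $[\tau_1,\tau_2]$ at some point.

\emph{A majorant of $G$.} Let $\phi(x,s)=\max_{y\in\R^m}\{f(x,y)-\langle s,y\rangle\}$. Fenchel duality gives a constant $c_\lambda>0$ with
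\[
\Phi_\lambda(x)=\lambda+\min_s\big\{\phi(x,s)+c_\lambda\|s\|_q^q\big\}.
\]
Let $s(\tau)$ be the affine function that equals the minimizer for $x=v+\tau d$ at $\tau=\tau_1,\tau_2$, and let $\dot s$ be its slope. Define
\[
\varphi(\tau)=\lambda+\phi(v+\tau d,s(\tau)),\qquad H(\tau)=c_\lambda\|s(\tau)\|_q^q,\qquad \bar G=\varphi+H .
\]
Then $\bar G\geqslant G$ on $\R$, with equality at $\tau_1$ and $\tau_2$. Hence $\bar G+\frac{a_2}2\tau^2$ is not convex on $[\tau_1,\tau_2]$.

The derivative $\bar G'$ is locally absolutely continuous, and $\bar G''$ is continuous as a map into $(-\infty,+\infty]$. So $\bar G''$ attains its minimum over $[\tau_1,\tau_2]$ at some $\tau_0$, and $a':=-\bar G''(\tau_0)>a_2$. Since $\bar G+\frac{a'}2\tau^2$ is convex on this interval and $a_1\leqslant2a'$,
\begin{equation}\label{base}
\bar G(\tau_0)\leqslant c+\frac{25}8(a_1+a')r^2\leqslant c+10a'r^2 .
\end{equation}

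\emph{The smooth part.} Let $y(\tau)$ be the maximizer in the definition of $\varphi(\tau)$. Implicit differentiation gives
\begin{equation}\label{schur}
\varphi''(\tau)=\max_{\zeta\in\R^m}\Big\{(d,\zeta)^\top\nabla^2f\big(v+\tau d,y(\tau)\big)(d,\zeta)-2\langle\dot s,\zeta\rangle\Big\},
\end{equation}
with the maximum attained at $\zeta=y'(\tau)$. Taking $\zeta=-\dot s/\ell$ shows that $\varphi''\geqslant-\ell+\|\dot s\|^2/\ell$. As $H$ is convex, $\varphi''(\tau_0)<0$, and so $\|\dot s\|\leqslant\ell$. It follows that $\|y'(\tau)\|\leqslant(\ell+\|\dot s\|)/\mu\leqslant2\kappa$ for all $\tau$. By \eqref{schur}, $\varphi''$ is $L_2$-Lipschitz.

\emph{Averaging.} Take $X$ from Lemma~\ref{lem:avg} with $\varrho=12r$. Put $V=\E X^2\geqslant144r^2$ and $X'=X\mathbf 1_{\{|X|\leqslant1\}}$. Both variables have mean zero and $H$ lies above its tangent at $\tau_0$, so $\E H(\tau_0+X')\leqslant\E H(\tau_0+X)$. Apply \eqref{avg} to $H$ and Taylor's theorem to $\varphi$. Using $\varphi''\geqslant-\ell$,
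\[
\E\bar G(\tau_0+X')-\bar G(\tau_0)\leqslant-\frac{a'}2V+\frac\ell2\E[X^2;|X|>1]+\frac{L_2}6\E|X'|^3 .
\]
For small $\varepsilon$ we have $\varepsilon\leqslant\varrho\leqslant\varepsilon^{1/q}$, and hence $\varrho^\beta\leqslant\varepsilon^{1/p}$. By \eqref{tails} and the choice of $\alpha$, the last two terms sum to at most $\alpha\varrho^2/4\leqslant a'V/4$. With \eqref{base} this gives
\[
\E\Big[G(\tau_0+X')+\frac a{16}(\tau_0+X')^2\Big]\leqslant c+10a'r^2-\frac{a'}4V+\frac{a'}{16}(25r^2+V)\leqslant c-15ar^2 .
\]
So some $\tau_*\in[-2,2]$ satisfies $G(\tau_*)\leqslant c-15ar^2-a\tau_*^2/16$.

On each side of $\tau_*$ there is a point of $\mathcal T$ within distance $\vartheta(r+|\tau_*|)$. Choose the one, $\tau$, with $G'(\tau_*)(\tau-\tau_*)\leqslant0$. Then $G(\tau)\leqslant G(\tau_*)+L\vartheta^2(r^2+\tau_*^2)$, and $L\vartheta^2\leqslant a/16$ completes the proof.
\end{proof}

\begin{thm}\label{thm:up}
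Let $p\in[1,\infty]$ and let Assumption~\ref{ass} hold. For all sufficiently small $\varepsilon$, a deterministic algorithm finds an $\varepsilon$-stationary point of $\F$ with
\[
\mathcal O\Big(\varepsilon^{-e(p)}\log^6\frac{2+B}\varepsilon\Big)
\]
values and gradients of $f$. The implied constant and the threshold on $\varepsilon$ depend only on $p,\mu,\ell,\rho,\Delta$. For $2\leqslant p<\infty$, Algorithm~\ref{alg} has this guarantee.
\end{thm}

\begin{proof}
If $e(p)=2$, apply gradient descent with step $1/L$ to $\F$, computing each gradient to accuracy $\varepsilon/4$ by projected ascent. This takes $\mathcal O(\varepsilon^{-2}\Lg)$ queries. Now let $2\leqslant p<\infty$.

\emph{Cost.} Lemma~\ref{lem:basic}(4) gives $F_1\leqslant\inf\F+\Delta+1$. Each accepted candidate lowers $F_t$ by at least $\alpha r^2/8$, and $F_t\geqslant\inf\F$. So there are at most $t_{\max}=\mathcal O(\alpha\varepsilon^{-2})$ iterations, and $\|x_t\|\leqslant(t-1)D$. For $\lambda\in\Lambda$ we have $\Phi_\lambda(x_t)\leqslant f(x_t,0)+2N\eta\leqslant F_t+2N\eta$, so Lemma~\ref{lem:desc} applies throughout.

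An iteration makes $\mathcal O(\Lg^2)$ calls to \textsc{Descent} and $\mathcal O(|\mathcal T|)=\mathcal O(\alpha^{-1/2}\Lg)$ further evaluations. The total number of queries is $\mathcal O(\alpha^{1/2}\varepsilon^{-2}\Lg^5)=\mathcal O(\varepsilon^{-2+1/(2p)}\Lg^6)$.

\emph{Correctness.} Consider the last iteration. Every candidate within distance $D$ of $x_t$ satisfies
\begin{equation}\label{rej}
\Phi_\lambda(x)>F_t-\alpha r^2/2 .
\end{equation}
Note also that $\Psi_{\lambda,a}(x)\leqslant F_t+5ar^2$ with $a\geqslant\alpha$ implies $\|x-x_t\|\leqslant D-3$, since $\Phi_\lambda\geqslant\inf\F$.

Halving $a$ does not increase $\Psi_{\lambda,a}$, so $\mathrm{sc}(\lambda_t)\leqslant F_t+(J+1)\delta$. Hence $\mathrm{sc}(\bar\lambda)\leqslant F_t+\alpha r^2/2$. A run of Step (2b) that stops with $a>\alpha$ has score greater than $F_t+\alpha r^2$. Therefore $a_{\bar\lambda}=\alpha$ and $\mathrm{sc}(\bar\lambda)=\Psi_{\bar\lambda,\alpha}(\bar x)$. By \eqref{rej}, $\|\bar x-x_t\|\leqslant r$.

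We claim that each pair $(\lambda,w)$ in Step (3a) satisfies, with $a=a_\lambda$,
\begin{equation}\label{promise}
\Psi_{\lambda,a}(w)\geqslant\Psi_{\lambda,a}(\hat x_\lambda)-\delta .
\end{equation}
Otherwise \eqref{cert} gives $\Psi_{\lambda,a}(w)<Q_v(w)$, so $\Phi_\lambda+\frac a2\|\cdot\|^2$ is not convex on $[v,w]$. By Lemma~\ref{lem:basic}(1), $a<\ell$. Thus the test in Step (2b) was passed at $2a$, and Lemma~\ref{lem:desc} shows that $\Psi_{\lambda,a}\leqslant F_t+5ar^2$ at both $v$ and $w$. By \eqref{rej}, both points are within $\sqrt6\,r$ of $x_t$, so $\|v-w\|\leqslant5r$. Lemma~\ref{lem:line} now gives a candidate with $\Phi_\lambda\leqslant F_t-9ar^2$. It lies within distance $D$ of $x_t$, which contradicts \eqref{rej}. This proves \eqref{promise}.

For $\lambda=\bar\lambda$, the point $w$ is a gradient step from $\bar x$. So \eqref{promise} gives $\|\nabla\Psi_{\bar\lambda,\alpha}(\bar x)\|=\mathcal O(\sqrt\delta)\leqslant\varepsilon/4$, and
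\[
\|\nabla\Phi_{\bar\lambda}(\bar x)\|\leqslant\varepsilon/4+2\alpha r=3\varepsilon/4 .
\]
For a neighbor $\lambda$ of $\bar\lambda$, we use \eqref{promise}, the bound $\|\bar x-x_t\|\leqslant r$ and the local minimality of the computed score:
\[
\Psi_{\lambda,\alpha}(\bar x)\geqslant\Psi_{\lambda,a_\lambda}(\bar x)-(a_\lambda-\alpha)r^2\geqslant\mathrm{sc}(\lambda)-\delta\geqslant\Psi_{\bar\lambda,\alpha}(\bar x)-2\delta .
\]
Thus $\Phi_\lambda(\bar x)\geqslant\Phi_{\bar\lambda}(\bar x)-2\delta$, and Lemma~\ref{lem:basic}(4) gives $\|\nabla\F(\bar x)\|\leqslant\varepsilon$.
\end{proof}

\begin{rem}
For $2\leqslant p<\infty$ the same proof covers $\Y=\{y:\|Ay\|_p\leqslant1\}$ for any known matrix $A$, and in particular every centered ellipsoid. Replace $y/R$ by $Ay$ and $\phi(x,s)$ by $\phi(x,A^\top s)$. Then \eqref{schur} bounds $\|A^\top\dot s\|$, which is all that is needed. The proximal steps are no longer separable, but they still use no queries.
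\end{rem}

\section{Matching Lower Bounds}\label{sec:low}

We now show that the exponent in Theorem~\ref{thm:up} cannot be improved. Fix
\begin{equation}\label{nu}
\nu=0\ \text{ if }p\in[1,2)\cup\{\infty\},\qquad \nu=1\ \text{ if }p=2,\qquad \text{any }\nu\in(\beta,1)\ \text{ if }2<p<\infty .
\end{equation}
In this section $c$ and $C$ are positive constants that depend only on $p$ and $\nu$, and $h>0$ is a small length scale. The construction has three components.
\begin{itemize}
\item \textbf{A force generated by the constraint.} For $p\ne2$, the projection onto $\Y$ produces a nonconvex force of size $h^{1+\nu}$ at scale $h$, although $f$ is quadratic at that scale.
\item \textbf{A slow chain.} This force acts on each site of a chain of the type used in \cite{cdhs2}. Quadratic delay lines join consecutive sites and play the role of the block chains in \cite{zhou}.
\item \textbf{Random directions and a Gaussian mask.} The ball is known and cannot be rotated. We hide the chain with random vectors on fixed coordinate blocks and a small Gaussian perturbation of the Hessian. The analysis adapts the information recursion of \cite{ser}.
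\end{itemize}
Define the scalar response function
\[
\Upsilon(s)=\operatorname*{arg\,max}_{y\in\R}\Big\{sy-\frac{y^2}2-\frac{|y|^p}p\Big\}\quad(p<\infty),\qquad \Upsilon=\Pi_{[-1,1]}\quad(p=\infty).
\]
It is odd, nondecreasing and $1$-Lipschitz.

\subsection{Construction of the Hard Instance}

The first lemma builds the force from dilates of $\Upsilon$. Its last case is the only place where the restriction $\nu>\beta$ is used.

\begin{lem}\label{lem:prof}
There are constants $c_0\in(0,1]$ and $C$ such that, for all small $h$, there exist
\begin{itemize}
\item numbers $b$ and $\gamma$ with $|b|\leqslant C$, $|\Upsilon(b)|\geqslant1/C$ and $0\leqslant\gamma\leqslant C$;
\item a nonnegative measure $\varpi$ on $[-h^{-2},h^{-2}]$ with $\int(1+a^2)\,\varpi(da)\leqslant C$;
\item a smooth $\psi$ vanishing on $[-h/4,h/4]$, with $|\psi''|,|\psi'''|\leqslant C$ and $\xi\psi'(\xi)\geqslant(\gamma+1)\xi^2-C$,
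\end{itemize}
for which the functions
\[
W(\xi)=\int a\big[\Upsilon(b+a\xi)-\Upsilon(b)\big]\varpi(da),\qquad P(\xi)=W(\xi)-\gamma\xi+\psi'(\xi)
\]
satisfy:
\begin{itemize}
\item[(a)] $P\leqslant10^{-4}c_0h^{1+\nu}$ on $(-\infty,h]$;
\item[(b)] $P\leqslant-c_0h^{1+\nu}$ on $(-\infty,-h]\cup[h/2,h]$;
\item[(c)] $\int_0^\xi P\geqslant-Ch^{2+\nu}$ for every $\xi\in\R$.
\end{itemize}
\end{lem}

\begin{proof}
Write $\psi=\psi_0+\psi_1$, where $\psi_1=0$ unless $p=2$, and put
\[
U(t)=h^{-1-\nu}\big(W(ht)-\gamma ht+\psi_1'(ht)\big).
\]
We shall arrange that, for a constant $c_1>0$ and within the range $|t|\leqslant c_1/h$,
\begin{equation}\label{shape}
\begin{gathered}
U\leqslant10^{-4}c_0\ \text{ on }(-\infty,1],\qquad U\leqslant-c_0\ \text{ on }(-\infty,-1]\cup[\tfrac12,1],\\
U\geqslant-C\ \text{ on }[0,C],\qquad U\geqslant0\ \text{ on }[C,\infty).
\end{gathered}
\end{equation}
This suffices. Take $\psi_0$ smooth, even, nondecreasing in $|\xi|$, zero for $|\xi|\leqslant c_1/2$, and equal to a large constant times $\xi^2$ for $|\xi|\geqslant c_1$. The other terms of $P$ are $\mathcal O(|\xi|)$, so $\sgn(\xi)P(\xi)\geqslant|\xi|$ for $|\xi|\geqslant c_1$. Hence $h^{-1-\nu}P(ht)$ satisfies \eqref{shape} on all of $\R$, and (a)--(c) follow. Below, $\epsilon_0=10^{-5}$.

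\smallskip\noindent{\bfseries Case 1}: $p=2$. Take $b=1$, $\varpi=0$, $\gamma=0$ and $\psi_1(\xi)=\int_0^\xi h^2U(u/h)\,du$. Here $U$ is a fixed smooth nonpositive function that equals $-1$ on $(-\infty,-1]\cup[\frac12,1]$ and $0$ on $[-\frac14,\frac14]\cup[2,\infty)$.

\smallskip\noindent{\bfseries Case 2}: $1\leqslant p<2$. Let $\varpi$ be a mass $h^2$ at $a=1/h$, so that $U(t)=\Upsilon(b+t)-\Upsilon(b)-\gamma t$.

For $p>1$, take $b=-1$ and $\gamma=\Upsilon'(-1)\in(0,1)$. On $[0,\infty)$, $\Upsilon$ is the inverse of the strictly concave function $y+y^{p-1}$. Thus $U$ is strictly concave on $(-\infty,1]$, with maximum $U(0)=0$. Also $U(t)/t\to1-\gamma>0$ as $t\to\infty$. This gives \eqref{shape}.

For $p=1$, take $b=-1-\epsilon_0$ and $\gamma=\frac12$. Then $U(t)=\min\{t,\epsilon_0\}+(t-2-\epsilon_0)_+-t/2$, which satisfies \eqref{shape} with $c_0=1/5$.

\smallskip\noindent{\bfseries Case 3}: $p=\infty$. Take $b=1+h$ and $\gamma=\frac12$. Let $\varpi$ have mass $\epsilon_0^2$ at $1/\epsilon_0$ and mass $1$ at $-1$. For $|t|\leqslant\epsilon_0/h$ we get $U(t)=\min\{t+\epsilon_0,0\}+(t-1)_+-t/2$. Again \eqref{shape} holds with $c_0=1/5$.

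\smallskip\noindent{\bfseries Case 4}: $2<p<\infty$. For $b>0$ let $g(t)=\Upsilon(b+t)-\Upsilon(b)-\Upsilon'(b)t$. Then $|g(t)|=\mathcal O(\min\{|t|,t^2\})$, and $g<0$ on $(0,\infty)$ by strict concavity. For $0<\theta<1$ put
\[
A_\pm(\theta)=-\int_0^\infty g(\pm t)\,t^{-2-\theta}\,dt,\qquad\text{so that }A_+(\theta)>0 .
\]
We claim that $A_-(\theta)>A_+(\theta)$ whenever $\theta>\beta$ and $b$ is large enough.

As $b\to\infty$, the function $b^{-\beta}\Upsilon(bs)$ tends to $\sgn(s)|s|^\beta$, pointwise and in $C^2([\frac12,\frac32])$, and its modulus is at most $|s|^\beta$. By dominated convergence,
\[
b^{1+\theta-\beta}\big(A_-(\theta)-A_+(\theta)\big)\to I(\theta):=\int_0^\infty g_\infty(t)\,t^{-2-\theta}\,dt,
\]
where $g_\infty(t)=(1+t)^\beta-\sgn(1-t)|1-t|^\beta-2\beta t$. The substitution $t=1/u$ gives
\[
I(\beta)=\Big[\frac{(u+1)^q-|u-1|^q}q-2u^\beta\Big]_0^\infty=0 .
\]
We have $g_\infty(0)=g_\infty'(0)=0$. Moreover $g_\infty$ is strictly convex on $[0,1]$, concave on $[1,\infty)$, and tends to $-\infty$. It therefore changes sign exactly once, from positive to negative, at some $t_*$. For $\theta>\beta$,
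\[
I(\theta)=\int_0^\infty g_\infty(t)\,t^{-2-\beta}\big(t^{\beta-\theta}-t_*^{\beta-\theta}\big)dt>0,
\]
which proves the claim.

Fix $\theta\in(\beta,\nu)$, and fix $b$ so that the claim holds for both $\theta$ and $\nu$. Let $\varpi$ be the sum of the images of the following three measures on $u\in[h^2,1]$:
\[
\frac{2h^{\nu-\theta}u^{1+\theta}}{A_+(\theta)}\,du\ \text{ under }a=\frac1u,\qquad
\frac{u^{1+\nu}}{A_-(\nu)-A_+(\nu)}\,du\ \text{ under }a=\frac1u\text{ and under }a=-\frac1u .
\]
Its mass and second moment are bounded. Put $\gamma=\Upsilon'(b)\int a^2\varpi(da)$, so that $W(\xi)-\gamma\xi=\int a\,g(a\xi)\,\varpi(da)$. By scaling,
\[
\int_0^\infty u^\theta g(\xi/u)\,du=-A_{\sgn\xi}(\theta)|\xi|^{1+\theta},
\]
and likewise for $\nu$. If $u$ ranged over $(0,\infty)$, then $U$ would therefore equal
\[
U_\infty(t)=\sgn(t)|t|^{1+\nu}-\frac{2A_{\sgn t}(\theta)}{A_+(\theta)}|t|^{1+\theta}.
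\]
This function is nonpositive on $(-\infty,1]$, at most $-\frac14$ on $[\frac12,1]$, at most $-|t|^{1+\nu}$ for $t\leqslant0$, and at least $\frac12t^{1+\nu}$ for large $t$.

The ranges $u>1$ and $u<h^2$ contribute
\[
|U(t)-U_\infty(t)|\leqslant C\big(h^{1-\nu}t^2+h^\theta|t|\big).
\]
This tends to $0$ on bounded sets. If $c_1$ and $h$ are small, it is at most $\frac14|t|^{1+\nu}$ for $1\leqslant|t|\leqslant c_1/h$. Hence \eqref{shape} holds with $c_0=1/5$.
\end{proof}

\noindent{\bfseries The chain.} Put $T=\lfloor c_2h^{-2-\nu}\rfloor$ for a small constant $c_2$, and put $M=\lceil(c_0h^\nu)^{-1/2}\rceil$. The chain variables are $\xi\in\R^T$ and $\omega_1,\dots,\omega_T\in\R^{3M}$, with the convention $\xi_0=h$. Let $v_-,v_+\in\R^{3M}$ be the indicator vectors of the first and last $M$ coordinates, normalized to unit length. Define $Q(\xi,\omega)=\sum_{i=1}^TQ_i$, where
\[
Q_i=\frac{(\xi_{i-1}-v_-^\top\omega_i)^2+(\xi_i-v_+^\top\omega_i)^2}{2M^2}+\frac12\sum_{j=1}^{3M-1}(\omega_{i,j+1}-\omega_{i,j})^2 .
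\]
Each $\omega_{i,j}$ differs from $v_-^\top\omega_i/\sqrt M$ by at most $\sqrt{6MQ_i}$. Consequently,
\begin{equation}\label{poin}
\|\omega_i\|^2\leqslant C(\xi_{i-1}^2+M^2Q_i).
\end{equation}

\begin{lem}\label{lem:chain}
Let $\mathcal E(\xi,\omega)=Q(\xi,\omega)+\sum_{i=1}^T\int_0^{\xi_i}P$. If $c_2$ is small, then $\mathcal E(0)-\inf\mathcal E\leqslant\frac12$. Moreover, $\|\nabla\mathcal E\|\geqslant ch^{1+\nu}$ whenever $\xi_T<h$.
\end{lem}

\begin{proof}
The first assertion follows from $Q\geqslant0$, $Q(0)\leqslant h^{2+\nu}$ and Lemma~\ref{lem:prof}(c).

Let $\sigma_j$ be the partial sums of the entries of $v_--v_+$. Then $(v_--v_+)^\top\omega_i=\sum_j\sigma_j(\omega_{i,j}-\omega_{i,j+1})$ and $M^2\leqslant\sum_j\sigma_j^2\leqslant3M^2$. The Cauchy--Schwarz inequality, which is attained here, gives
\[
\min_{\omega_i}Q_i=\frac k2(\xi_i-\xi_{i-1})^2,\qquad k=\Big(2M^2+\sum_j\sigma_j^2\Big)^{-1}\in\Big[\frac{c_0h^\nu}{20},\,c_0h^\nu\Big].
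\]
The minimizer $\omega_i^*$ is a linear function of $(\xi_{i-1},\xi_i)$, of norm at most $C$ by \eqref{poin}.

Put $t_i=\xi_i/h$, $d_i=t_{i-1}-t_i$ and $d_{T+1}=0$. Move $\xi_i$ at unit speed while keeping $\omega-\omega^*(\xi)$ fixed. This direction has norm at most $C$, and the derivative of $\mathcal E$ along it is $khg_i$, where
\[
g_i=d_{i+1}-d_i+P(\xi_i)/(kh).
\]
It suffices to show that $|g_i|>0.01$ for some $i$. Suppose not. By Lemma~\ref{lem:prof}(a) and (b),
\[
d_{i+1}\geqslant d_i-0.02\ \text{ if }t_i\leqslant1,\qquad d_{i+1}\geqslant d_i+0.99\ \text{ if }t_i\in(-\infty,-1]\cup[\tfrac12,1].
\]
Let $j$ be the first index with $t_j<1$. Then $d_j>0$, and either $t_j\geqslant\frac12$ or $d_j>\frac12$. In both cases $d_{j+1}\geqslant0.48$.

By induction, $d_i\geqslant0.3$ for every $i>j$. Indeed, while this holds the $t_i$ decrease and at most seven of them lie in $(-1,1)$, so the total loss is at most $0.14$. This contradicts $d_{T+1}=0$.
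\end{proof}

\noindent{\bfseries The minimax function.} Put $D=h^{-10}$. Two small parameters $\tau$ and $\sigma$ will be fixed powers of $h$. An integer $N$ will then be sent to infinity with all other parameters fixed.

Let $n=T(3M+1)N$, and assign a block of $N$ primal coordinates to each chain variable. On each block draw a vector with independent uniform entries $\pm N^{-1/2}$. These vectors are orthonormal. From now on, $\xi_i$ and $\omega_{i,j}$ denote their inner products with $x$, and $x^\perp$ is the component of $x$ orthogonal to all of them.

Let $m=TN$ and $\delta=(\tau N)^{-1/2}$, and assign a block of $N$ dual coordinates to each $i$. Let $\tilde a$ have the law obtained from $\tau\varpi$ by placing the remaining probability at $0$. Draw independent copies $a_l$ of $\tilde a-\E\tilde a$, and let $u_i\in\R^m$ have entries $\delta a_l$ on block $i$ and zeros elsewhere. Set
\[
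s(x)=\delta b\mathbf 1+\sum_{i=1}^T\xi_iu_i,\qquad R=\delta\,|\Upsilon(b)|\,m^{1/p}.
\]
The primal vectors and the $u_i$ together are called the \emph{hidden vectors}.

Choose a constant $A$ with $\psi(\xi)\leqslant A\xi^2$ and $2A\geqslant\gamma+1$. Let $\chi$ be a fixed smooth nonincreasing function of $\|x\|/D$ that equals $1$ for $\|x\|\leqslant D$ and $0$ for $\|x\|\geqslant2D$. Put
\[
\Xi(x)=\chi\sum_{i=1}^T\psi(\xi_i)+(1-\chi)A\|x\|^2 .
\]
Finally let $d=n+m$ and $\Gamma=(Z+Z^\top)/\sqrt{2d}$, where $Z$ is an independent $d\times d$ standard Gaussian matrix. With $z=(x,y)$, define
\begin{equation}\label{hard}
f(x,y)=Q(\xi,\omega)+\frac12\|x^\perp\|^2-\frac\gamma2\|\xi\|^2+\Xi(x)+\langle y,s(x)\rangle-\frac12\|y\|^2+\frac\sigma2z^\top\Gamma z .
\end{equation}

\subsection{Complexity Analysis}

We first check that the value function of \eqref{hard} reproduces the chain.

\begin{lem}\label{lem:geo}
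For suitable powers $\tau,\sigma$ of $h$, the following hold with probability tending to $1$ as $N\to\infty$.
\begin{itemize}
\item[(1)] $\|\nabla^2f\|,\|\nabla^3f\|\leqslant C$, $\|\nabla^2_{yy}f+I\|\leqslant\frac14$ and $\|\nabla_yf(0,0)\|\leqslant h^{-C}$. The third derivative involves only $x$.
\item[(2)] $\F(0)-\inf\F\leqslant1$.
\item[(3)] $\|\nabla\F(x)\|\geqslant ch^{1+\nu}$ whenever $\|x\|\geqslant D$ or $\xi_T<h$.
\end{itemize}
\end{lem}

\begin{proof}
With probability tending to $1$ we have $\|\Gamma\|\leqslant3$. By the law of large numbers, we also have $\|u_i\|\leqslant C$ for all $i$ and $m^{-1}\sum_l|a_l|\leqslant C\tau$.

The function $\sum_i\psi(\xi_i)$ is $\mathcal O(\|x\|^2)$, its gradient is $\mathcal O(\|x\|)$, and its second and third derivatives are bounded. Since $\|\nabla^j\chi\|=\mathcal O(D^{-j})$, the second and third derivatives of $\Xi$ are bounded. Together with $\|\nabla_yf(0,0)\|=|b|\sqrt{T/\tau}$, this proves (1).

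\emph{The best response.} Let $\F_0$ be the value function for $\sigma=0$. Its dual part
\[
\mathcal H(\xi)=\max_{y\in\Y}\big\{\langle y,s\rangle-\tfrac12\|y\|^2\big\}
\]
is convex, with $\partial_i\mathcal H=\langle u_i,\Pi_\Y s\rangle$. Let $\|\xi\|\leqslant D$, and define $\hat y_l=\delta\Upsilon(b+a_l\xi_i)$ on block $i$. The law of large numbers holds uniformly in $\xi_i$ by equicontinuity. Since $\E a_l=0$ and $|\E\tilde a|\leqslant C\tau$, it gives
\[
\langle u_i,\hat y\rangle\to\tau^{-1}\E\big[a_l\big(\Upsilon(b+a_l\xi_i)-\Upsilon(b)\big)\big]=W(\xi_i)+\mathcal O(\tau D).
\]
For $p=\infty$ we have $\hat y=\Pi_\Y s$. For $p<\infty$, the point $\hat y$ maximizes $\langle y,s\rangle-\frac12\|y\|^2-\frac{\delta^{2-p}}p\|y\|_p^p$. It is therefore the projection of $s$ onto the $\ell_p$ ball of radius $\hat R=\|\hat y\|_p$. The bound on $m^{-1}\sum_l|a_l|$ gives
\[
\big|(\hat R/R)^p-1\big|\leqslant C(Dh^{-2})^p\,\tau .
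\]
For $\theta>0$, the identity $\Pi_{\theta\Y}s=\theta\Pi_\Y(s/\theta)$ implies $\|\Pi_{\theta\Y}s-\Pi_\Y s\|\leqslant2|\theta-1|\|s\|$. Since $\|s\|\leqslant C(\sqrt{T/\tau}+D)$, it follows that $\|\hat y-\Pi_\Y s\|\leqslant h^{-C}\sqrt\tau$, with $C$ independent of $\tau$. Taking $\tau$ to be a large enough power of $h$, we obtain
\begin{equation}\label{approx}
\big\|\nabla\mathcal H(\xi)-(W(\xi_i))_{i=1}^T\big\|\leqslant h^{20}\qquad(\|\xi\|\leqslant D).
\end{equation}
By strong concavity, the term with $\Gamma$ moves the best response by at most $C\sigma(\|x\|+\|s(x)\|)$. Taking $\sigma$ to be a large enough power of $h$, we obtain
\begin{equation}\label{noise}
\|\nabla\F(x)-\nabla\F_0(x)\|\leqslant h^{30}(1+\|x\|)\qquad(x\in\R^n).
\end{equation}

\emph{Outside the ball of radius $D$.} Both $\langle\nabla\chi,x\rangle$ and $\sum_i\psi(\xi_i)-A\|x\|^2$ are nonpositive. Hence $\langle\nabla\Xi,x\rangle\geqslant(\gamma+1)\|\xi\|^2-CT$. Convexity and \eqref{approx} at $\xi=0$ give $\langle\nabla\mathcal H,\xi\rangle\geqslant-\|\xi\|$. Convexity also gives $\langle\nabla Q,(\xi,\omega)\rangle\geqslant Q-Q(0)$. Using \eqref{poin},
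\[
\langle\nabla\F_0(x),x\rangle\geqslant Q+\|x^\perp\|^2+\tfrac12\|\xi\|^2-CT\geqslant cM^{-2}\|x\|^2-CT .
\]
Here $M^{-2}\geqslant ch$ and $T\leqslant h^{-3}$. With \eqref{noise}, the radial derivative of $\F$ is at least $1$ for $\|x\|\geqslant D$.

\emph{Inside the ball.} By \eqref{approx} and \eqref{noise}, $\nabla\F$ is within $3h^{20}$ of the gradient of $\mathcal E(\xi,\omega)+\frac12\|x^\perp\|^2$. After matching their values at $0$, the two functions differ by at most $3h^{10}$. Lemma~\ref{lem:chain} now gives (2) and (3).
\end{proof}

Next we show that the chain can only be discovered in order, even by a randomized algorithm that knows the coordinate blocks.

\begin{lem}\label{lem:info}
Let $x$ be the output of a randomized algorithm that makes at most $TM/3$ queries to \eqref{hard}. As $N\to\infty$, the probability that $\|x\|\leqslant D$ and $\xi_T\geqslant h$ tends to $0$, uniformly over all such algorithms.
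\end{lem}

\begin{proof}
In this proof $K$ denotes constants that may depend on $h$ but not on $N$ or on the algorithm. We condition on the algorithm's random seed.

Arrange the hidden vectors $e_j\in\R^d$ in $T(M+3)$ levels. For each $i$ in turn, the first $M$ vectors of $\omega_i$ form one level, each of the next $M$ forms its own level, the last $M$ form one level, and the vector of $\xi_i$ together with $u_i$ forms one level. The Hessian of the quadratic function $f-\Xi$ is
\[
\mathcal M=\operatorname{diag}(I,-I)+S+\sigma\Gamma,\qquad S=\sum_{j,j'}J_{jj'}e_je_{j'}^\top .
\]
The coefficients $J_{jj'}$ are known, do not depend on $N$, and vanish unless the levels of $j$ and $j'$ differ by at most one. The linear part of $f-\Xi$ depends only on level $1$. The hidden vectors are independent, and their entries are independent, centered and bounded by $K/\sqrt d$.

Consider the following game. In round $t$, the player knows the levels $\leqslant t$ and the earlier answers; call this history $\mathcal G_t$. The player chooses a vector $w_t$ and receives level $t+1$, followed by $\mathcal Mw_t$. By linearity we may assume that the $w_t$ are orthonormal. Let $E_{>t}$ be the collection of hidden vectors of level $>t$, and let $I_t=I(E_{>t};\mathcal G_t)$ be the mutual information. Then $I_1=0$.

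For a fixed unit vector $w$, Hoeffding's lemma gives $\E\exp(d\langle e_j,w\rangle^2/K)\leqslant2$. By the Donsker--Varadhan inequality, every $\mathcal G_t$-measurable $w$ with $\|w\|\leqslant1$ therefore satisfies
\begin{equation}\label{overlap}
\E\langle e_j,w\rangle^2\leqslant K(I_t+1)/d\qquad(e_j\in E_{>t}).
\end{equation}
By independence and the chain rule, $\mathcal G_t$ and level $t+1$ together carry information at most $I_t$ about $E_{>t+1}$.

Now condition on all hidden vectors and on $\mathcal G_t$. By symmetry of $\mathcal M$, the component of $\mathcal Mw_t$ in the span of $w_1,\dots,w_{t-1}$ is determined by the earlier answers. The compression of $\Gamma$ to the orthogonal complement is still a Gaussian symmetric matrix with its original variances. This follows by induction from orthogonal invariance and independence of the entries. Thus the remaining component of $\mathcal Mw_t$ is Gaussian, with a covariance determined by $\mathcal G_t$ and at least $\sigma^2/d$ on that complement.

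Let $S'$ be the part of $S$ that involves only levels $\leqslant t+1$. Compare this Gaussian with the one in which $S$ is replaced by $S'$. The latter does not depend on $E_{>t+1}$, so the expected Kullback--Leibler divergence bounds the information gained from $\mathcal Mw_t$. Every term of $S-S'$ involves only levels $>t$. By \eqref{overlap},
\[
I_{t+1}\leqslant I_t+\frac d{2\sigma^2}\E\|(S-S')w_t\|^2\leqslant I_t+Kd\sum_{e_j\in E_{>t}}\E\langle e_j,w_t\rangle^2\leqslant I_t+K(I_t+1).
\]
Hence $I_t$ is bounded independently of $N$ for $t\leqslant T(M+3)$, and the right side of \eqref{overlap} tends to $0$.

Finally, simulate the algorithm within the game. Answer a query $(z,v)$ from the two products $\mathcal Mz$ and $\mathcal Mv$, omitting from $\Xi$ those terms $\psi(\xi_i)$ whose vectors are not yet revealed. The answer is exact if $\|x\|\geqslant2D$, or if all omitted terms have $|\xi_i|<h/4$. By \eqref{overlap}, Markov's inequality and a union bound, all answers are exact with probability tending to $1$. At most $2TM/3$ rounds are played, so the vector of $\xi_T$ is never revealed. Applying \eqref{overlap} to the output completes the proof.
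\end{proof}

\begin{thm}\label{thm:low}
Let $p\in[1,\infty]$. If $2<p<\infty$, let $e<e(p)$; otherwise let $e=e(p)$. There are $c,C>0$ such that, for every sufficiently small $\varepsilon$, there exist $n$, $m$ and $R$ with the following property. For every randomized algorithm that makes at most $c\varepsilon^{-e}$ queries, there is a function $f$ satisfying Assumption~\ref{ass} with
\[
\mu=\tfrac12,\qquad \ell=2,\qquad \rho=1,\qquad \Delta=1,\qquad B=\varepsilon^{-C},
\]
on which the output fails to be $\varepsilon$-stationary with probability at least $0.9$.
\end{thm}

\begin{proof}
Replace \eqref{hard} by $f(c_3x,y)$ for a small constant $c_3$. On the event of Lemma~\ref{lem:geo}, the new function satisfies Assumption~\ref{ass} with the stated $\mu,\ell,\rho,\Delta$. Choose $h=\Theta(\varepsilon^{1/(1+\nu)})$ so that $c_3$ times the bound in Lemma~\ref{lem:geo}(3) exceeds $\varepsilon$. Then $\|\nabla_yf(0,0)\|\leqslant\varepsilon^{-C}$.

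By Lemmas~\ref{lem:geo} and \ref{lem:info}, for large $N$ and any algorithm with at most $TM/3$ queries, the probability that $f$ is admissible and the output is not $\varepsilon$-stationary is at least $0.9$. Averaging gives a fixed admissible $f$ with this failure probability. Finally,
\[
TM=\Omega\big(h^{-2-3\nu/2}\big)=\Omega\big(\varepsilon^{-(4+3\nu)/(2+2\nu)}\big).
\]
The exponent equals $2$ for $\nu=0$ and $7/4$ for $\nu=1$. It tends to $2-1/(2p)$ as $\nu\downarrow1/(p-1)$. In view of \eqref{nu}, this proves the theorem.
\end{proof}

\begin{rem}
For $p\ne2$, the function $\psi=\psi_0$ does not depend on $h$. Every derivative of $f$ of order at least two is then bounded independently of $\varepsilon$. So assuming that higher derivatives are Lipschitz does not lower the exponent for these balls. The difficulty is also not one of initializing $y$: for $\sigma=0$ the best response at $x=0$ is the known point $\delta\Upsilon(b)\mathbf 1$, and the Gaussian term moves it negligibly.
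\end{rem}

\section{Conclusions}

Under Assumption~\ref{ass}, we have found the optimal exponent of $1/\varepsilon$ for \eqref{P}, for bounds uniform in the dimensions and the radius and polylogarithmic in $B$. It is $2$ for $p<2$, drops to $7/4$ at $p=2$, and then increases as $2-1/(2p)$. The same threshold $\beta=1/(p-1)$ appears on both sides. It is the tail exponent in \eqref{tails}, and it is the zero of the integral $I(\theta)$ that governs the construction.

Several questions remain open. For $2<p<\infty$ our bounds leave a factor $\varepsilon^{-o(1)}$, and we have not optimized the dependence on $\kappa$. The proof of Lemma~\ref{lem:info} needs a dimension exponential in the number of queries, so it does not exclude faster methods with a dimension-dependent cost. Finally, the hard instances use a radius that depends on $\varepsilon$ and a polynomially large $B$. Smaller exponents may be possible when both are held fixed.

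\end{document}
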